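# One Logarithm per Round: How Much Communication Does Free Exploration Need in Cooperative Multi-agent Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

When cooperating bandit agents have different preferences, an arm that is optimal for one agent can be explored by that agent at no cost. Wang et al. [2023] showed that such *free arms* cause only bounded regret if the agents broadcast in every time slot. We determine how much of this benefit survives when they may communicate only $r$ times in $T$ slots.

With at least three agents, the optimal regret on free arms is $(C^{\rm fr}+o(1))\log^{(r+1)}T$. Here $\log^{(r+1)}$ is the logarithm iterated $r+1$ times, and $C^{\rm fr}$ is the Lai–Robbins constant that the agents would pay for these arms without cooperating. Each round thus applies one more logarithm and leaves the constant unchanged. Bounded regret takes $(1+o(1))\log^*T$ rounds. The lower bounds allow messages of any size and let any agent call a round at any time. One algorithm matches them all, and for $r\ge2$ it also attains the optimal coefficient of $\log T$ in the total regret.

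## 1 INTRODUCTION

In a stochastic multi-armed bandit, a learner can rule out an arm only by pulling it. With unit-variance Gaussian rewards, an arm with gap $\Delta$ costs a consistent learner at least $(2/\Delta-o(1))\log T$ regret over $T$ slots [Lai and Robbins, 1985].

Cooperation can remove this cost. In the heterogeneous-reward model MA2B-HR of Wang et al. [2023], a mean reward is an unknown common value plus an offset known only to the agent who pulls. Agents may therefore have different optimal arms, and each produces a steady supply of samples that the others would have to pay for. The FreeExp algorithm of Wang et al. uses this supply to keep the regret on these arms bounded.

The samples still have to be delivered. FreeExp communicates in all $T$ slots, and its authors leave sublinear communication to future work. We ask a finer question: *what is each individual round of communication worth to free exploration?*

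A rough calculation suggests the answer. A message sent at time $t$ summarizes about $t$ free samples, so it misleads with probability $e^{-\Theta(t)}$ and can be trusted until time $e^{\Theta(t)}$. Working backwards from $T$, the rounds should occur near $\log T,\log\log T,\dots,\log^{(r)}T$. Before the earliest round the agents are alone, which costs order $\log^{(r+1)}T$.

This calculation ignores silence. If agents can call a round whenever their data look surprising, the absence of a round is informative in every slot. Our own algorithm uses silence to achieve bounded free-arm regret with a bounded *expected* number of rounds. The main task is to prove that, under a hard budget, silence improves neither the order nor the constant.

### 1.1 CONTRIBUTIONS

**Exact trade-off:** For every fixed $r\ge1$ and every instance with at least three agents, we determine the optimal free-arm regret with $r$ rounds, including its constant (Theorems 4.1 and 4.4).

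**Rounds needed for bounded regret:** Bounded free-arm regret requires $(1-o(1))\log^*T$ rounds, and $\log^*T$ suffice. If the budget may be exceeded with probability $\delta$, the answer becomes $(1+o(1))\log^*\min\{T,1/\delta\}$ (Theorems 4.2 and 4.4).

**Algorithm design:** The TowerExp algorithm attains these bounds. With as few as two rounds, it also matches the full-communication lower bound on total regret, with the exact constant.

### 1.2 TECHNICAL COMPARISON TO THE PRIOR WORK

Table 1: Three agents and two arms. Agent 1 chooses between both arms and has gap $\Delta$. Agent 2 has only arm 1, and agent 3 has only arm 2.

| Algorithm | Rounds | Total regret |
|---|---|---|
| Independent UCB | $0$ | $(2/\Delta+o(1))\log T$ |
| KL-UCB [Baek and Farias, 2021] | $T$ | $O(\log\log T)$ |
| FreeExp [Wang et al., 2023] | $T$ | $O(1)$ |
| TowerExp | $r$ | $(2/\Delta+o(1))\log^{(r+1)}T$ |
| TowerExp | $\log^*T$ | $O(1)$ |

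The closest works are Wang et al. [2023] and Baek and Farias [2021]. The former obtain bounded free-arm regret, and total regret within a constant factor of optimal. The latter obtain the optimal coefficient for agents that differ only in their arm sets. Bounded regret from diverse contexts or from free riding also appears in Hao et al. [2020] and Jung et al. [2020]. These works do not limit the number of rounds. Yang et al. [2022] reduce communication to $O(\log T)$ for heterogeneous arm sets, but their regret bound charges $\log T$ for free arms.

For homogeneous agents, Wang et al. [2020] and Yang et al. [2023] obtain logarithmic regret with bounded expected communication. Karpov and Zhang [2024] prove round–regret trade-offs in the worst case over gaps, with the length of each period agreed before it starts. Our bounds concern fixed instances and sub-logarithmic regret, and they allow rounds triggered by private observations.

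We borrow several ideas. Round elimination was used in collaborative pure exploration by Tao et al. [2019]. Iterated logarithms of the number of arms arise in round-limited pure exploration [Agarwal et al., 2017]. Our algorithm reports the most-pulled arm of each phase as in Chawla et al. [2020], and stays silent until an estimate drifts as in Yang et al. [2023]. It treats non-free arms by estimating first and certifying afterwards, as in Lattimore and Szepesvári [2017] and Jin et al. [2021].

## 2 MODEL AND NOTATIONS

### 2.1 MA2B-HR WITH A ROUND BUDGET

There are $M$ agents and $K\ge2$ arms. An *instance* consists of unknown means $\mu\in\mathbb R^K$ and offsets $\nu^{(i)}\in(\mathbb R\cup\{-\infty\})^K$. Initially only agent $i$ knows $\nu^{(i)}$. In each slot $t=1,\dots,T$, agent $i$ pulls an arm $k$ from its nonempty *local set* $\mathcal K^{(i)}=\{k:\nu^{(i)}(k)>-\infty\}$. It receives an independent Gaussian reward with mean $\omega^{(i)}(k)=\mu(k)+\nu^{(i)}(k)$ and variance $1$. A *sample* is a reward minus its offset. Each agent has a unique optimal arm $k_*^{(i)}$.

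This is the model of Wang et al. [2023] with the variance normalized, no known range for $\mu$, and offset $-\infty$ marking arms outside a local set.

At time $0$ and after each slot, any agent may request a *round*. If anyone does, all agents exchange arbitrary information. Otherwise, they learn only that no round took place. Policies may depend on $T$ and may use shared and private random seeds.

Let $\tau_j$ be the time of the $j$-th round, with $\tau_0=0$ and $\tau_j=\infty$ if there is no such round. Let $Q_T$ be the number of rounds. An *$r$-round policy* always has $Q_T\le r$.

### 2.2 PERFORMANCE METRICS

Put $\Delta^{(i)}(k)=\omega^{(i)}(k_*^{(i)})-\omega^{(i)}(k)$, and let $N_t^{(i)}(k)$ count agent $i$'s pulls of $k$ up to slot $t$. The set of free arms is $\mathcal K^{\rm fr}=\{k_*^{(i)}:i\le M\}$. The total regret and the *free-arm regret* are

$$R_T=\sum_i\sum_{k\in\mathcal K^{(i)}}\Delta^{(i)}(k)\,\mathbb E N_T^{(i)}(k),\qquad R_T^{\rm fr}=\sum_i\sum_{k\in\mathcal K^{(i)}\cap\mathcal K^{\rm fr}}\Delta^{(i)}(k)\,\mathbb E N_T^{(i)}(k).$$

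A policy is *$r$-consistent* if $R_T^{\rm fr}=O((\log^{(r)}T)^\alpha)$ for every instance and every $\alpha>0$. This is the usual consistency condition with $\log^{(r)}T$ in place of $T$. It excludes policies that do well on one instance by guessing it.

### 2.3 NOTATIONS RELATED TO THE BOUNDS

With $\bar\Delta(k)=\min_i\Delta^{(i)}(k)$ and $2/\infty=0$, define

$$C^{\rm fr}=\sum_{k\in\mathcal K^{\rm fr}}\ \sum_{i:\Delta^{(i)}(k)>0}\frac2{\Delta^{(i)}(k)},\qquad C^*=\sum_{k\notin\mathcal K^{\rm fr}}\frac2{\bar\Delta(k)}.$$

The second constant comes from Theorem 4.1 of Wang et al. [2023]: a policy with $R_T=O(T^\alpha)$ for all instances and all $\alpha>0$ has $\liminf R_T/\log T\ge C^*$, however much it communicates.

Logarithms are natural. Let $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=e^{\mathrm{tow}(j)}$, and $\log^*x=\min\{j:\mathrm{tow}(j)\ge x\}$.

## 3 THE TOWEREXP ALGORITHM

**High-level idea:** Time is divided into phases whose lengths grow like a tower of exponentials. In each phase, every agent runs a fresh single-agent algorithm on the arms that the others' reports have not ruled out. A report concerns a heavily sampled arm, so it is reliable enough for the much longer phase that follows.

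**Single-agent routine:** UCB pulls each arm once. It then maximizes the empirical mean reward plus $\sqrt{2\psi(t)/n}$, where $n$ is the arm's pull count and $\psi(t)=\log(1+t\log^2t)$. Lattimore and Szepesvári [2020, Theorem 8.1 and its proof] bound the expected pulls of an arm with gap $\Delta$ in $t$ steps by

$$1+\frac5{\epsilon^2}+\frac{2\big(\psi(t)+\sqrt{\pi\psi(t)}+1\big)}{(\Delta-\epsilon)^2}\qquad\text{for every }\epsilon\in(0,\Delta).$$

For $t\ge3$, the choice $\epsilon=\frac\Delta2(\log t)^{-1/3}$ makes this

$$2\Delta^{-2}\log t+O(\log^{2/3}t).\tag{1}$$

**Schedule:** Let $g(x)=\lceil\log x\,(\log\log x)^4\rceil$. Fix an absolute constant $x_*$ such that $16\le g(x)\le\frac14\log^2x$ for all $x\ge x_*$. Set $t_{r+1}=T$, $t_j=g(t_{j+1})$ for $j=r,\dots,1$, and $t_0=0$. Phase $j$ consists of slots $t_j+1,\dots,t_{j+1}$.

Call $r\ge1$ *admissible* if $t_2,\dots,t_{r+1}\ge x_*$. In that case $\log t_j\le2\log\log t_{j+1}$, and so

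$$2\sqrt{t_j}\ \le\ \log t_{j+1}\ \le\ 16\,t_j/\log^4t_j\qquad(1\le j\le r).\tag{2}$$

The left inequality and $t_1\ge16$ give $\sqrt{t_j}\ge\mathrm{tow}(j)$. Hence the largest admissible budget $r(T)$ is at most $\log^*T$, and for that budget $t_1<x_*$. If $T<x_*$, the agents simply run UCB alone.

**Reports and active sets:** At time $t_j$, agent $i$ forms a *report* $(F_j^{(i)},y_j^{(i)})$. It consists of the most-pulled arm of the UCB run just completed and the mean of that run's samples of this arm.

The *board* holds the reports $(F^{(i)},y^{(i)})$ posted at the latest round. If that round took place at $t_j$, the board has tolerance $\rho=\rho_j:=(\log t_j)^{-1/2}$. From the board, agent $i$ computes

$$\theta^{(i)}(k)=y^{(i)}+\nu^{(i)}(F^{(i)})-\nu^{(i)}(k),$$

an estimate of the value that $\mu(k)$ would need in order to tie with $F^{(i)}$. Its *active set* is

$$\mathcal K^{(i)}\setminus\{k\ne F^{(i)}:\text{ some board entry }(k,y)\text{ has }y+2\rho<\theta^{(i)}(k)\}.\tag{3}$$

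**Surveys of unreported arms:** This step is used only if $r\ge2$. Put $w=t_{r-1}$, $\eta=\rho_{r-1}$ and $p=\lceil w/\log^2w\rceil$. In the round at time $w$, the agents also exchange their values $\theta^{(i)}(k)$. Each arm $k$ that lies in some local set but in no report is assigned to an agent attaining $\theta(k)=\min_i\theta^{(i)}(k)$. That agent proceeds as follows.

1. It takes $p$ *pilot* samples of $k$, with mean $\tilde\mu(k)$, and sets $\hat\Delta(k)=\theta(k)-\tilde\mu(k)-5\eta$.
2. If $\hat\Delta(k)\ge\eta$, it takes $\lceil2\log T/\hat\Delta(k)^2\rceil$ new samples, with mean $z(k)$. It then prepares the *certificate* $(k,z(k)+\hat\Delta(k))$.

An agent abandons any surveys left unfinished after $\lfloor t_r/4\rfloor$ slots.

**Algorithm 1** TowerExp (for agent $i$)

1. Run UCB on $\mathcal K^{(i)}$ until time $t_1$.
2. For $j=1,\dots,r$:
   - Form the report $(F_j^{(i)},y_j^{(i)})$.
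   - If $j\in\{1,r-1,r\}$, request a round. Otherwise, request one if $F_j^{(i)}\ne F^{(i)}$, or $|y_j^{(i)}-y^{(i)}|>\rho$, or the active set contains a posted arm other than $F^{(i)}$.
   - If a round is held, replace the board by the new reports and set $\rho=\rho_j$. If $j=r$, also post the certificates.
   - Compute the active set (3). If $j=r-1$, carry out the assigned surveys.
   - Run a fresh UCB on the active set until time $t_{j+1}$.

## 4 THEORETICAL RESULTS

We state the lower bounds first. Complete proofs are in Appendices A and B.

**Theorem 4.1** (Regret lower bound). *Let $M\ge3$ and $r\ge1$.*

*(i) For every $r$-consistent $r$-round policy, every instance, and every pair $i,k$ with $0<\Delta^{(i)}(k)<\infty$,*

$$\liminf_{T\to\infty}\frac{\mathbb EN_T^{(i)}(k)}{\log^{(r+1)}T}\ge\frac2{\Delta^{(i)}(k)^2}.$$

*In particular, $\liminf R_T^{\rm fr}/\log^{(r+1)}T\ge C^{\rm fr}$.*

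*(ii) There are $r+2$ instances and a constant $c>0$ such that, for all large $T$, every $r$-round policy has $R_T^{\rm fr}\ge c\log^{(r+1)}T$ on one of them. This holds even if all offsets are public.*

**Theorem 4.2** (Round lower bound). *Let $M\ge3$. There is an instance $I^\circ$ with the following property. Suppose a policy has $\sup_TR_T^{\rm fr}<\infty$ on every instance. Then for every $\epsilon>0$ there is a constant $c$ such that, for all $T\ge1$, all integers $r\ge0$ and all $\delta\in[0,1]$,*

$$\mathbb P_{I^\circ}(Q_T>r)\le\delta\quad\Longrightarrow\quad r\ge(1-\epsilon)\log^*\min\{T,1/\delta\}-c.$$

**Remark 4.3** (Total regret). If $M>K$, the proofs use their hypotheses only on instances in which every arm is free, where $R_T^{\rm fr}=R_T$. So the $O(1)$ total regret that FreeExp achieves on these instances cannot be obtained with $(1-\epsilon)\log^*T$ rounds.

**Theorem 4.4** (Upper bounds for TowerExp). *For every instance there is a constant $c$ such that, for all $T$ and all admissible $r$, TowerExp uses at most $r$ rounds and satisfies*

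$$R_T^{\rm fr}\le C^{\rm fr}\log t_1+c\log^{2/3}t_1,\tag{4}$$

$$\mathbb P(Q_T>j+2)\le c/\mathrm{tow}(j)\qquad\text{for all }j\ge1.\tag{5}$$

*Moreover, uniformly over admissible $r\ge2$,*

$$R_T\le(C^*+o(1))\log T.\tag{6}$$

**Proof sketch and technical challenges.** The lower bounds eliminate rounds from last to first. Suppose round $j+1$ rarely occurs before time $H$. If round $j$ occurs before a small multiple of $\log H$, an undecided agent has too little evidence to last until $H$ and must pay for its own. So round $j$ is rarely that early. To account for silence, we change measure on a hypothetical run in which later requests are ignored.

This step needs round $j+1$ to be late both under the true instance and under an alternative that raises the agent's worse arm. The two instances cannot swap roles, because lowering that arm again is a change the agent would detect at no cost. We therefore use a *ladder* of instances in which two free arms overtake each other in turn.

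The exact constant comes from the privacy of the offsets. Before the first round, no agent can tell whether it belongs to a ladder. So on every instance, each agent must wait and behave as a consistent single-agent learner for $(\log^{(r)}T)^{1-o(1)}$ slots.

**Remark 4.5** (Optimality for fixed $r$). Since $\log g(x)\sim\log\log x$, we have $\log t_1\sim\log^{(r+1)}T$. Thus TowerExp is $r$-consistent, and (4) matches Theorem 4.1(i) on every instance.

**Remark 4.6** (Optimality for bounded regret). With $r=r(T)$ we have $t_1<x_*$, so (4) is $O(1)$. The algorithm never uses more than $\log^*T$ rounds. By (5), with probability at least $1-\delta$ it uses at most $\log^*(1/\delta)+O(1)$. This matches Theorem 4.2 and also gives $\mathbb EQ_T=O(1)$.

## 5 CONCLUSION

Each round of communication replaces the free-arm regret rate by its logarithm, while the leading constant stays at its non-cooperative value. Silence makes the expected number of rounds bounded, but to first order it does not reduce the number that must be available.

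The results are asymptotic in $T$ for a fixed instance, and we have not optimized $x_*$ or the lower-order constants. We leave open the case of two agents, the second-order term in the $\log^*T$ threshold, and whether a single round can achieve (4) and (6) together.

## A PROOFS OF THE LOWER BOUNDS

We generate all samples in advance as a table of independent entries. Row $(i,k)$ has $\mathcal N(\mu(k),1)$ entries, which agent $i$ reads in order as it pulls $k$. For fixed offsets, a run is a function of the table and the seeds.

In the *$j$-muted run*, the table and seeds are the same, but all requests after the $j$-th round are ignored. The agents act as they would under silence. An agent whose own request was ignored pulls a fixed local arm from then on. On the event $\{\tau_{j+1}>H\}$, the muted and real runs agree through slot $H$.

### A.1 LADDERS

A *ladder* of height $n\ge1$ and step $\gamma\in(0,1/2]$ is a sequence of instances $I_0,\dots,I_n$ with common offsets such that:

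- two arms $k,l$ are free in every $I_m$;
- some agent $u$ has local set $\{k,l\}$, and its worse arm has gap $\gamma$ in every $I_m$;
- $I_{m+1}$ is obtained from $I_m$ by raising the mean of $u$'s worse arm by $2\gamma$.

Define $I^\circ$ as follows. All means are $0$. Agent 1 has local set $\{1,2\}$, with offsets $0$ and $-1/2$. The other agents have singleton local sets that cover arms 1 and 2 and as many further arms as possible. Then $I^\circ$ starts a ladder of step $1/2$ and any height. If $M>K$, every arm is free throughout this ladder.

**Lemma A.1** (Embedding). *Let $M\ge3$. Fix $\mu$, an agent $i$, and offsets $\nu^{(i)}$ under which $i$ has a unique optimal arm $k$. For every arm $l\ne k$ and every $n$, there is a ladder of height $n$ on $k,l$ in which $I_0$ has means $\mu$ and agent $i$ has offsets $\nu^{(i)}$. If $M>K$, every arm can be made free throughout.*

*Proof.* Choose $\gamma\le1/2$ so that $2n\gamma$ is below every positive gap of agent $i$. Give a second agent $u$ the local set $\{k,l\}$, with offsets $0$ and $\mu(k)-\mu(l)-\gamma$. Give a third agent the local set $\{l\}$. No mean rises by more than $2n\gamma$ along the ladder, so $k$ stays optimal for $i$, and both arms stay free. Give the remaining $M-3$ agents singleton local sets. If $M>K$, these can cover the other $K-2$ arms. ∎

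### A.2 ELIMINATING ONE ROUND

Fix a policy, a horizon $T$ and a ladder. Write $\mathbb P_m$ for probability under $I_m$, and put

$$B=\max\Big\{1,\ \max_mR_T^{\rm fr}(I_m)/\gamma\Big\},\qquad\phi(x)=\Big\lfloor\frac{\log x}{4Mn^2}\Big\rfloor,$$

with $\phi(x)=0$ for $x<1$. Write $\phi^q$ for the $q$-th iterate of $\phi$. Under each $I_m$, agent $u$ pulls its worse arm at most $B$ times in expectation. Let $\mathsf L(m,j,H)$ denote the statement

$$\mathbb P_m(\tau_j\le H)\le H^{-1/2}.$$

**Lemma A.2.** *Let $j\ge0$, let $H\le T$ be an integer, and suppose $s=\phi(H)\ge B$.*

*(a) If $\mathsf L(m,j+1,H)$ and $\mathsf L(m+1,j+1,H)$ hold, then $\mathbb P_m(\tau_j\le s)\le4B/s$. If also $s\ge16B^2$, then $\mathsf L(m,j,s)$ holds.*

*(b) If $\mathsf L(0,j,H)$ holds, then $\mathsf L(m,j,s)$ holds for all $m\le n$.*

*Proof.* Since $M\ge3$, we have $H\ge e^{12s}$, and hence $H^{-1/8}\le1/s$.

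Take two ladder instances with means $\mu,\mu'$, so that $\|\mu-\mu'\|_2\le n$. Let $G$ be an event that depends on the rows with $\mu(k)\ne\mu'(k)$ only through their first $s$ entries. The likelihood ratio of these entries has second moment $\exp(Ms\|\mu-\mu'\|_2^2)\le H^{1/4}$. By Cauchy–Schwarz,

$$\mathbb P_\mu(G)\le H^{1/8}\,\mathbb P_{\mu'}(G)^{1/2}.\tag{7}$$

For (b), apply (7) to $G=\{\tau_j\le s\}$. This gives $\mathbb P_m(G)\le H^{-1/8}\le s^{-1/2}$.

For (a), let $h$ be $u$'s worse arm in $I_m$, and define

$$G=\{\tau_j\le s\}\cap\{u\text{ pulls }h\text{ at most }s\text{ times in the first }H\text{ slots of the }j\text{-muted run}\}.$$

The seeds and the first $s$ entries of each row determine whether $\tau_j\le s$ and, if so, everything exchanged up to round $j$. After that round, $u$ evolves alone in the muted run. To decide $G$, we follow $u$ until slot $H$ or until it selects $h$ for the $(s+1)$-st time. This never reads beyond entry $s$ in a row of arm $h$. Since $I_m$ and $I_{m+1}$ differ only in arm $h$, (7) applies.

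Under $I_m$, the coupling with the real run and Markov's inequality give

$$\mathbb P_m(G)\ge\mathbb P_m(\tau_j\le s)-H^{-1/2}-B/s.$$

Under $I_{m+1}$, arm $h$ is optimal for $u$. On $G\cap\{\tau_{j+1}>H\}$, agent $u$ therefore makes at least $H-s$ suboptimal pulls in the real run. Using $B\le s\le H^{1/8}$ and $H\ge e^{12}$,

$$\mathbb P_{m+1}(G)\le H^{-1/2}+\frac B{H-s}\le2H^{-1/2}.$$

Combining these bounds with (7),

$$\mathbb P_m(\tau_j\le s)\le B/s+H^{-1/2}+\sqrt2\,H^{-1/8}\le4B/s.$$

The right side is at most $s^{-1/2}$ when $s\ge16B^2$. ∎

Iterating part (a) gives the following rule. For $q\le\min\{j,n\}$ with $\phi^q(H)\ge16B^2$,

$$\mathsf L(m,j,H)\text{ for all }m\le n\quad\Longrightarrow\quad\mathsf L(m,j-q,\phi^q(H))\text{ for all }m\le n-q.\tag{8}$$

For fixed $q\ge1$, we have $\phi^q(T)\sim\log^{(q)}T/(4Mn^2)$.

### A.3 PROOF OF THEOREM 4.1

An $r$-round policy has $\tau_{r+1}=\infty$, so $\mathsf L(m,r+1,T)$ holds for all $m$ on every ladder.

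**Part (ii).** Use the ladder of height $r+1$ starting at $I^\circ$, and let $s=\phi^{r+1}(T)$. We claim that $B\ge s/4$.

We may assume $B\le s$. Then $\phi^r(T)\ge e^{12B}\ge16B^2$, so (8) gives $\mathsf L(m,1,\phi^r(T))$ for $m=0,1$. Lemma A.2(a) with $j=0$ now gives

$$1=\mathbb P_0(\tau_0\le s)\le4B/s,$$

which proves the claim and hence the bound. All these instances have the same offsets, so publishing the offsets changes nothing.

**Part (i).** Fix $\epsilon\in(0,1)$, and put $\Lambda=\log^{(r)}T$ and $H=\lfloor\Lambda^{1-\epsilon}\rfloor$. Call agent $i$'s part of the $0$-muted run its *solo run*, and write $\tilde N_H^{(i)}$ for its pull counts. The law of the solo run depends on the instance only through $\mu$ and $\nu^{(i)}$.

*Step 1: solo runs are silent and consistent.* Take any $\mu$ and $\nu^{(i)}$ under which $i$ has a unique optimal arm, and any other arm $l$. Embed them in a ladder of height $r$ using Lemma A.1.

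By $r$-consistency, $B=\Lambda^{o(1)}$. Hence $\phi^r(T)\ge\max\{16B^2,H\}$ for large $T$. Applying (8) with $q=r-1$, and then Lemma A.2(a) once more, gives

$$\mathbb P_0(\tau_1\le H)\le4B/\phi^r(T)=\Lambda^{-1+o(1)}.$$

If the solo run makes a request by time $H$, then $\tau_1\le H$ in the real run. Therefore

$$\mathbb P_\mu(\text{the solo run of }i\text{ makes a request by time }H)\le\Lambda^{-1+o(1)}.\tag{9}$$

Arm $l$ is free in $I_0$. So if $l\in\mathcal K^{(i)}$,

$$\mathbb E_\mu\tilde N_H^{(i)}(l)\le R_T^{\rm fr}(I_0)/\Delta^{(i)}(l)+H\,\mathbb P_0(\tau_1\le H)\le\Lambda^{o(1)}.\tag{10}$$

The left sides of (9) and (10) do not involve the other agents, so both bounds hold whatever their offsets are.

*Step 2: solo runs must explore.* Fix an instance and a pair $i,k$ with $\Delta=\Delta^{(i)}(k)\in(0,\infty)$. Obtain $\mu'$ by raising $\mu(k)$ by $\Delta+\epsilon$, which makes $k$ the unique optimal arm of $i$. Let $E=\{\tilde N_H^{(i)}(k)>H/2\}$.

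The Bretagnolle–Huber inequality and the divergence decomposition [Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1], applied to the solo run, give

$$\mathbb P_\mu(E)+\mathbb P_{\mu'}(E^c)\ge\tfrac12\exp\Big(-\tfrac12(\Delta+\epsilon)^2\,\mathbb E_\mu\tilde N_H^{(i)}(k)\Big).$$

By Markov's inequality and (10), used at both $\mu$ and $\mu'$, the left side is at most $\Lambda^{o(1)}/H$. Thus

$$\mathbb E_\mu\tilde N_H^{(i)}(k)\ge\frac{2(1-\epsilon-o(1))}{(\Delta+\epsilon)^2}\log\Lambda.$$

*Step 3: return to the real run.* If $\tau_1\le H$, then some agent's solo run makes a request by time $H$. Summing (9) over the agents gives $H\,\mathbb P(\tau_1\le H)\le\Lambda^{-\epsilon+o(1)}\to0$. Hence

$$\mathbb EN_T^{(i)}(k)\ge\mathbb E_\mu\tilde N_H^{(i)}(k)-o(1).$$

Divide by $\log\Lambda=\log^{(r+1)}T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

### A.4 PROOF OF THEOREM 4.2

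Choose $n$ with $n/(n+1)\ge1-\epsilon$, and use the ladder of height $n$ starting at $I^\circ$. By hypothesis, $B$ is at most a constant $\bar B$ independent of $T$. Put $H=\lfloor\min\{T,1/\delta\}\rfloor$. The assumption $\mathbb P_0(Q_T>r)\le\delta$ implies $\mathsf L(0,r+1,H)$.

Let $N=r+1+\lceil(r+1)/n\rceil$, and suppose that $\phi^N(H)\ge16\bar B^2$. For $q\le\min\{j,n\}$, Lemma A.2(b) followed by (8) turns $\mathsf L(0,j,H')$ into $\mathsf L(0,j-q,\phi^{q+1}(H'))$. Repeating this $\lceil(r+1)/n\rceil$ times yields $\mathsf L(0,0,\phi^N(H))$. That statement is false, since $\tau_0=0$. Therefore $\phi^N(H)<16\bar B^2$.

Put $a=8Mn^2$. Whenever $\log x\ge3a$,

$$\phi(x/a)\ge\frac{2(\log x-\log a)}a-1\ge\frac{\log x}a.$$

If $\log^{(N)}H\ge16a\bar B^2$, induction would give $\phi^N(H)\ge(\log^{(N)}H)/a\ge16\bar B^2$, which we have just excluded. So

$$\log^*H\le N+\log^*(16a\bar B^2).$$

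Since $N\le\frac{n+1}n(r+1)+1$, rearranging proves the theorem. ∎

## B PROOF OF THEOREM 4.4

Constants in $O(\cdot)$ depend only on the instance. Let $\Delta_{\min}$ be the minimum of $1$ and all positive gaps. We may assume that $T$ exceeds any given instance-dependent constant, since smaller horizons are absorbed into $c$.

Call $j\ge1$ *mature* if $3\rho_j<\Delta_{\min}$. If $j$ is not mature, then $t_j=O(1)$, and $t_{j+1}=O(1)$ by (2). Such phases cost $O(1)$ in total, and the probability bounds below are trivial for them.

An agent's surveys take at most $K(p+1+2\log T\log w)$ slots. This is $o(t_r)$ by (2), so no survey is abandoned. Since also $t_{j-1}\le t_j/4$, each UCB run ending at $t_j$ lasts at least $t_j/2$ slots.

### B.1 GOOD EVENTS

Define the following events.

- $A_j$: every agent has $|y_j^{(i)}-\mu(F_j^{(i)})|\le\rho_j/2$.
- $D_j$: every agent has $F_j^{(i)}=k_*^{(i)}$.
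- $S_j$: every agent's active set in phase $j$ contains its optimal arm. The event $S_0$ always holds.
- $A'$: every pilot mean satisfies $|\tilde\mu(k)-\mu(k)|\le\eta/2$.

**Lemma B.1.** *For $1\le j\le r$,*

$$\mathbb P(A_j^c)=O(t_{j+1}^{-2}),\qquad\mathbb P(D_j^c)=O(\log t_j/t_j),\qquad\mathbb P(A'^c)=O(t_r^{-2}).$$

*Moreover, $\sum_jt_{j+1}\mathbb P(S_j^c)=O(1)$.*

*Proof.* A reported arm has between $t_j/(2K)$ and $t_j$ samples in its run. A union bound over agents, arms and sample counts gives

$$\mathbb P(A_j^c)\le2MKt_j\exp\Big(-\frac{t_j}{16K\log t_j}\Big).$$

Similarly, $\mathbb P(A'^c)\le2K\exp(-w/(8\log^3w))$. Both claimed bounds follow from the right inequality in (2).

Next let $j$ be mature and assume $A_j$. Whether or not a round is held at $t_j$, the board in phase $j$ satisfies $F^{(i)}=F_j^{(i)}$ and $|y^{(i)}-y_j^{(i)}|\le\rho$ for all $i$. So every posted report is within $\rho+\rho_j/2$ of its true mean. If $k=k_*^{(i)}\ne F^{(i)}$, then

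$$\theta^{(i)}(k)\le\mu(k)-\Delta_{\min}+\rho+\rho_j/2<\mu(k)+\rho-\rho_j/2.$$

Every posted report $(k,y)$ has $y+2\rho\ge\mu(k)+\rho-\rho_j/2$, so no report removes $k$ in (3). Neither does a certificate with value at least $\mu(k)$. Conditionally on the past, a certificate falls below its arm's mean with probability at most $1/T$, by the Gaussian tail bound.

Hence $\mathbb P(S_j^c)=O(t_{j+1}^{-2})$ for $j<r$, and $\mathbb P(S_r^c)=O(1/T)$. This proves the last claim.

Finally, $F_j^{(i)}\ne k_*^{(i)}$ requires at least $t_j/4$ suboptimal UCB pulls in phase $j-1$. On $S_{j-1}$, their conditional expectation is $O(\log t_j)$ by (1). Markov's inequality gives $\mathbb P(D_j^c)\le\mathbb P(S_{j-1}^c)+O(\log t_j/t_j)$. ∎

**Lemma B.2.** *If $j$ is mature and $A_j\cap D_j$ holds, then no agent's active set in phase $j$ contains a free arm that is suboptimal for it.*

*Proof.* On $D_j$, the arms in the posted reports are exactly the free arms, and $F^{(i)}=k_*^{(i)}$. If no round is held at $t_j$, the claim follows from the third request condition.

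If a round is held, then $\rho=\rho_j$. A free arm $k\ne k_*^{(i)}$ has an entry $(k,y)$ with

$$y+2\rho\le\mu(k)+\tfrac52\rho<\mu(k)+\Delta_{\min}-\tfrac12\rho\le\theta^{(i)}(k),$$

so (3) removes it. ∎

Each UCB run uses fresh samples, and its arm set and length are fixed before it starts. So by (1), for any event $E$ determined by time $t_j$, the expected regret from UCB pulls in phase $j$ on $E$ is at most

$$O(\log t_{j+1})\,\mathbb P(E)+O(t_{j+1})\,\mathbb P(S_j^c).\tag{11}$$

By (2), $\log t_j$ at least doubles with each increase of $j$.

### B.2 REGRET ON FREE ARMS

By (1), phase $0$ contributes at most $C^{\rm fr}\log t_1+O(\log^{2/3}t_1)$.

For mature $j$, apply Lemma B.2 and (11) with $E=(A_j\cap D_j)^c$. By Lemma B.1 and (2), the first term of (11) is

$$O(\log t_{j+1}\cdot\log t_j/t_j)=O(\log^{-3}t_j).$$

Both terms of (11) therefore sum to $O(1)$ over all phases.

A free arm $k$ is surveyed only on $D_{r-1}^c$, so its pilot costs $O(p\log w/w)=O(1)$ in expectation. Let $i$ be an agent for which $k$ is optimal. On $A_{r-1}\cap A'$,

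$$\theta(k)\le\theta^{(i)}(k)\le\mu(k)+\eta/2.$$

Thus $\hat\Delta(k)<0$, and the second survey step is skipped. The complementary event has probability $O(t_r^{-2})$ and costs $O(t_r)$. This proves (4).

### B.3 NUMBER OF ROUNDS

Bound (5) is trivial if $j>r$ or $j$ is not mature. Otherwise, let $G=\bigcap_{l\ge j}(A_l\cap D_l)$. By Lemma B.1,

$$\mathbb P(G^c)=O(t_j^{-1/2})=O(1/\mathrm{tow}(j)).$$

Suppose $G$ holds and a round takes place at $t_l$ with $l\ge j$. While that board is in force, none of the three request conditions is met at a later time $t_{l'}$:

- the reported arms do not change;
- the reported means differ from the posted ones by at most $\rho_l/2+\rho_{l'}/2\le\rho_l$;
- by Lemma B.2, no active set contains another posted arm.

So after the first round at or after $t_j$, only the compulsory rounds at $t_{r-1}$ and $t_r$ can occur. Hence $Q_T\le(j-1)+3$ on $G$, which proves (5).

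### B.4 REGRET ON THE OTHER ARMS

Let $r\ge2$. The quantities $w=g(g(T))$, $\eta$ and $p$ do not depend on $r$. As $T\to\infty$, we have $w\to\infty$, $\eta\to0$ and $p=o(\log T)$. Fix an arm $k$ with $\bar\Delta=\bar\Delta(k)\in(0,\infty)$.

*The survey.* Let $E_1=A_{r-1}\cap D_{r-1}\cap A'$, so that $\mathbb P(E_1^c)=O(\log w/w)$. On $E_1$, arm $k$ is surveyed, and each finite $\theta^{(i)}(k)$ is within $\eta/2$ of $\mu(k)+\Delta^{(i)}(k)$. The assigned agent therefore has gap at most $\bar\Delta+\eta$, and

$$\bar\Delta-6\eta\le\hat\Delta(k)\le\bar\Delta-4\eta.$$

For large $T$ the second step is performed, and the survey costs at most

$$(\bar\Delta+\eta)\Big(p+1+\frac{2\log T}{(\bar\Delta-6\eta)^2}\Big)=\Big(\frac2{\bar\Delta}+o(1)\Big)\log T.$$

On $E_1^c$ the survey costs $O(\log T\log w)$, which contributes $o(\log T)$ in expectation.

*The last phase.* Let

$$E_2=E_1\cap A_r\cap D_r\cap\{z(k)\le\mu(k)+\eta/2\}.$$

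On $E_1$, the mean $z(k)$ uses at least $2\log T/\bar\Delta^2$ fresh samples. Since $\eta^2\log T\to\infty$, we get $\mathbb P(E_2^c)=o(1)$. On $E_2$, using $\rho_r\le\eta$, the final board satisfies

$$z(k)+\hat\Delta(k)+2\rho_r\le\mu(k)+\bar\Delta-\tfrac32\eta<\mu(k)+\bar\Delta-\tfrac12\rho_r\le\theta^{(i)}(k)$$

for every agent $i$. So no agent pulls $k$ in phase $r$. By (11) with $E=E_2^c$, arm $k$ costs $o(\log T)$ in that phase.

*Earlier phases.* By (11), all UCB pulls before time $t_r$ cost $O(\log t_r)=o(\log T)$.

Summing over the non-free arms gives $(C^*+o(1))\log T$. By (4), the free arms add $O(\log t_1)=o(\log T)$. This proves (6). ∎
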